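# Effective Capacity and the Intransitivity of Withholding in Supply Function Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one number per firm tell a regulator which of two firms should give up capacity? We study two firms that compete in supply schedules, own finitely many constant-cost technologies, and face inelastic uncertain demand and a fringe that caps the price. At most one firm withholds capacity until the cap, and a one-way transfer out of a firm that does not withhold always raises the price at some demand level. Fioretti, He, and Tamayo show that, between single-technology firms, the withholder has the larger *effective capacity*. We show that no index plays this role for diversified firms. Withholding runs in cycles with two technologies, and every tournament occurs with enough technologies. We then determine, up to absolute constants, the smallest worst-case error of an index that scales with capacity. Let $\Gamma$ be the ratio of the largest to the smallest margin at the cap. The error is $\Gamma$ for installed capacity. It has order $\Gamma^{1/2}$ for effective capacity, $\Gamma^{1/3}$ for the best weighted sum of capacities, and $\Gamma^{1/6}$ for the best index of any form. Explicit indices attain these orders for any number of technologies.

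## 1 Introduction

Structural regulation begins by giving each firm a size. Ownership caps limit that size, concentration measures aggregate it, and divestitures move plants from firms with more of it to firms with less. When plants differ in cost, the natural refinement is to count some megawatts more heavily than others. The refinement keeps the premise that firms can be placed on one scale.

Fioretti, He, and Tamayo (2026), henceforth FHT, show that installed capacity is the wrong scale. In their duopoly, a fringe caps the price at $c^f$. One firm runs out of capacity as the price approaches $c^f$, while the other may keep some idle. Moving idle high-cost capacity to the constrained firm lowers prices, even when that firm is the larger one. If one firm owns $K^l$ units at cost $c^l$ and the other owns $K^h$ units at cost $c^h$, the low-cost firm is constrained exactly when $K^l$ does not exceed its rival's *effective capacity* $\Gamma K^h$, where

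$$\Gamma=\frac{c^f-c^l}{c^f-c^h}.$$

FHT close their analysis by calling for screens that account for both costs and capacities.

This paper asks what the effective capacity of a *diversified* firm is, and shows that there is none. Write $A\succ B$ if portfolio $A$ keeps capacity idle when it competes with portfolio $B$. Take FHT's illustrative costs $(c^l,c^h,c^f)=(0,1,2)$ and list low-cost capacity first. Then

$$(5,\,0.5)\ \succ\ (0,\,3.2)\ \succ\ (6,\,0.1)\ \succ\ (5,\,0.5).$$

In each of these three duopolies, a small transfer of high-cost capacity from the left firm to the right one lowers prices. Every ranking of the three firms therefore misses the right direction in at least one market. Every firm that owns both technologies lies on a cycle, and with more technologies any pattern of pairwise outcomes can arise.

Our main result measures how much a ranking must lose. Define the error of an index as the smallest ratio between two firms' scores beyond which the higher-scoring firm is sure to withhold. Every index that scales with capacity has error at least $(\Gamma/2)^{1/6}$, and an explicit index has error at most $6\Gamma^{1/6}$, however many technologies firms own. For weighted sums of capacities the best exponent is $1/3$. It is attained by weighting each plant by its margin at the cap raised to the power $-2/3$. Effective capacity, which uses the power $-1$, has exponent $1/2$. When costs are close together, effective capacity is optimal in order: its error exceeds one by a term of order $(\Gamma-1)^2$, and no index does better.

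All results concern two strategic firms, inelastic demand with full support, and equilibria that are optimal at every demand level. This is the setting of FHT's analytical results.

**Related literature.** Supply function equilibrium is due to Klemperer and Meyer (1989). Holmberg (2008) obtains uniqueness from capacity constraints and a price cap. Holmberg (2007) solves the case of unequal capacities and a common constant cost, where the largest firm withholds. Newbery (2008) solves symmetric markets with stepped costs. Anderson and Hu (2008), Anderson (2013), and Yu and Campos-Náñez (2015) study the structure, existence, and computation of asymmetric equilibria. Our equilibrium characterization extends FHT's to arbitrary stepped costs and uses their method, which is to raise a one-parameter family of schedules until a capacity binds. Our contribution lies in comparing outcomes across opponents.

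A second strand relates market structure to prices. Genc and Reynolds (2011) study pivotal suppliers. Lin and Bitar (2017) bound market power by structural indices when bids belong to a one-parameter family. Fabra and Llobet (2024) compare diversified and specialized ownership. We know of no earlier intransitivity result for supply function equilibrium, and of no lower bound that applies to all firm-level indices. Our tournament result has counterparts for majority voting (McGarvey, 1953) and for dice (Moon and Moser, 1967; Akin, 2019). We borrow McGarvey's device of giving each pair its own block of the construction.

Section 2 links withholding to the price effects of transfers. Section 3 establishes intransitivity. Section 4 bounds the error of indices, and Section 5 concludes.

## 2 Withholding and Capacity Transfers

**Setup.** Fix $0\le c^l<c^h<c^f$. A *portfolio* is a finite, nonempty list of technologies $\tau$, each with a constant marginal cost $c^\tau\in[c^l,c^h]$ and a capacity $K^\tau>0$. Its total capacity is $K$. Its marginal cost $c(q)$ is the nondecreasing, right-continuous step function obtained by using cheaper plants first, and $C(q)=\int_0^q c$. We write $(L,H)$ for $L$ units at cost $c^l$ and $H$ units at cost $c^h$.

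Firms 1 and 2 submit nondecreasing, right-continuous schedules $S_i:[0,c^f]\to[0,K_i]$ with $S_i(c^f)=K_i$. Demand $D$ is inelastic and can take any positive value. A fringe serves demand beyond $K_1+K_2$ at price $c^f$. Otherwise the price is the smallest $p$ with $S_1(p)+S_2(p)\ge D$. Offers below this price are accepted in full, and offers at it are rationed pro rata. A *supply function equilibrium* (SFE) is a pair of schedules that are mutual best responses at every $D$.

**Definition 1. Withholding.** Firm $i$ *withholds* if $S_i(c^{f-})<K_i$ and *exhausts* its capacity otherwise. When portfolios $A$ and $B$ compete, we write $A\succ B$ if $A$ withholds in the SFE, $A\succeq B$ if $B$ exhausts, and $A\sim B$ if both exhaust.

**Proposition 1. Equilibrium and the direction of transfers.**

1. *Any two portfolios have a unique SFE, and at most one firm withholds.*
2. *Suppose $A\succ B$ and the costliest technology of $A$ costs at least as much as every technology of $B$. A sufficiently small transfer of that technology from $A$ to $B$ weakly lowers the price at every demand level, and strictly lowers it on an interval.*
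3. *Suppose $A\succeq B$. Any transfer of a positive, proper part of $B$'s capacity to $A$, of any technologies, strictly raises the price on an interval of demand levels.*

*Proof.* See Appendix A.2. □

The relation $\succ$ thus generalizes FHT's distinction between abundance, where the leader withholds, and scarcity, where its rival does. A regulator who wants a divestiture that harms buyers in no demand state must first identify the withholder.

## 3 Withholding Runs in Cycles

### 3.1 Two Technologies

A diversified firm can be measured against a low-cost specialist or against a high-cost specialist. The two measurements never agree.

**Proposition 2. Cycles.**

1. *$(L,H)\succ(L',0)$, $(L,H)\sim(L',0)$, or $(L',0)\succ(L,H)$ according as $L'$ is below, equal to, or above $L+\Gamma H$.*
2. *Let $L,H>0$. There is a number $H^*$ such that $(L,H)\succ(0,H')$, $(L,H)\sim(0,H')$, or $(0,H')\succ(L,H)$ according as $H'$ is below, equal to, or above $H^*$. It satisfies*
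$$H^*>H+L/\Gamma,\qquad 0<(H^*)^2-2LH-H^2<(L/\Gamma)^2. \tag{1}$$
3. *Hence $(L,H)\succ(0,H')\succ(L',0)\succ(L,H)$ whenever $H+L/\Gamma<L'/\Gamma<H'<H^*$.*

*Proof.* See Appendix A.3. □

*Part 1* says that FHT's conversion rate is exact against a low-cost specialist. *Part 2* says that it understates a diversified firm facing a high-cost specialist. Once the diversified firm reaches its costly plants, both firms have the same markup, and the first-order conditions give $S_2'/S_1'=S_1/S_2$. The diversified firm's large cheap output therefore forces the specialist to expand faster. A thin layer of costly plants on top of a large cheap base can outlast a rival many times the size of that layer.

> **Example 1: A cycle of price-reducing transfers.** Let $(c^l,c^h,c^f)=(0,1,2)$, so that $\Gamma=2$. Take $A_1=(5,0.5)$, which is the post-transfer leader in FHT's Example 2, along with $A_2=(0,3.2)$ and $A_3=(6,0.1)$.
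>
> For $A_1$, Appendix A.3 gives $H^*=71/22>3.2$, so $A_1\succ A_2$.
>
> For $A_3$, inequality (1) gives $(H^*)^2<10.21<3.2^2$, so $A_2\succ A_3$.
>
> Finally, $A_1\sim(6,0)$. The same schedules below $c^f$ form the SFE between $A_1$ and $A_3$, with the last $0.1$ units of $A_3$ idle. Thus $A_3\succ A_1$.
>
> All three firms own high-cost capacity, so Proposition 1.2 applies to each pair.

### 3.2 Many Technologies

A *tournament* chooses a direction $i\to j$ or $j\to i$ for each pair in $\{1,\dots,N\}$. With enough technologies, withholding obeys no ordinal restriction.

**Proposition 3. Every tournament occurs.** *For any $c^l<c^h<c^f$ and any tournament, there are portfolios $A_1,\dots,A_N$ such that $A_i\succ A_j$ if and only if $i\to j$. They can be chosen with the same costliest technology and with total capacities arbitrarily close to one.*

*Proof.* See Appendix A.4. □

The proof expands the equilibrium around equal costs. To second order, the difference in idle capacity is a difference of firm-level terms plus one interaction, the signed area $\int(a_j\,da_i-a_i\,da_j)$ traced by the two average cost curves. Normalize these curves into distribution functions. The area is then the probability that a draw from $a_i$ beats a draw from $a_j$, minus the probability that it loses. Firms are compared in the same way as dice, and they inherit the intransitivity of dice.

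## 4 Quantifying the Error of an Index

No index is exact, but an index may still be reliable when two scores are far apart.

**Definition 2. Index and error.** An *index* assigns a number $E(A)>0$ to each portfolio and is homogeneous of degree one in capacities. It may depend on $(c^l,c^h,c^f)$. It is *additive* if $E(A)=\sum_\tau w(c^\tau)K^\tau$ for some weights $w$. Its *error* is

$$\rho(E)=\sup\{E(B)/E(A): A\succeq B\}.$$

Thus $\rho(E)$ is the smallest threshold $\rho$ such that $E(A)>\rho E(B)$ guarantees $A\succ B$.

### 4.1 A Sixth-Root Law

Rank a firm's units from the costliest down. The unit at *depth* $y\in(0,K]$ has normalized margin

$$\mu(y)=\frac{c^f-c(K-y)}{c^f-c^h}\in[1,\Gamma],$$

which is nondecreasing in $y$. Two additive indices are

$$G=\int_0^K\frac{dy}{\mu(y)},\qquad J=\int_0^K\frac{dy}{\mu(y)^{2/3}}.$$

Since $G(L,H)=L/\Gamma+H$, the index $G$ is the additive extension of FHT's effective capacity, expressed in high-cost units.

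For a nonadditive index, let

$$F(y)=\int_0^y\frac{K-x}{\mu(x)}\,dx,\qquad U=\sqrt{2F(K)},\qquad W=\max_{0<y\le K}\frac{y}{\mu(y)}.$$

Let $V$ be the unique solution of $V^2=2F(V)$ in $(0,K]$, and set

$$X=\max\{W,\ U/\sqrt\Gamma\},\qquad E^*=(XVU)^{1/3}.$$

Each of $X$, $V$, and $U$ is homogeneous of degree one. The function $F$ is piecewise quadratic, so computing $E^*$ requires no equilibrium calculation.

**Proposition 4. Optimal indices.** *For every $\Gamma>1$:*

1. *Installed capacity has $\rho(K)=\Gamma$.*
2. *Effective capacity has $(\Gamma/2)^{1/2}\le\rho(G)\le6\,\Gamma^{1/2}$.*
3. *Every additive index has $\rho(E)\ge(\Gamma/2)^{1/3}$, and $\rho(J)\le6\,\Gamma^{1/3}$.*
4. *Every index has $\rho(E)\ge(\Gamma/2)^{1/6}$, and $\rho(E^*)\le6\,\Gamma^{1/6}$.*

*The lower bounds use only the technologies $c^l$ and $c^h$. The upper bounds allow any finite number of technologies.*

*Proof.* See Appendix A.5. □

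The lower bound in *Part 4* comes from the cycle in Proposition 2. Start with $(\Gamma,1)$, pass to the high-cost specialist that ties with it, then to the low-cost specialist that ties with that one, and then to a tying multiple of $(\Gamma,1)$. The portfolio returns larger by a factor above $\sqrt{\Gamma/2}$. Any index must spread this discrepancy over three comparisons.

The upper bound shows that longer cycles and richer portfolios are worse by at most a constant. Whenever $A\succeq B$, we prove

$$X(B)\le6V(A),\qquad V(B)\le6U(A),\qquad U(B)\le6\sqrt\Gamma\,X(A). \tag{2}$$

Each statistic of the constrained firm is controlled by the next statistic of its rival. The factor $\sqrt\Gamma$ appears only once, so the geometric mean loses only its cube root.

### 4.2 Similar Costs

Proposition 4 is informative when $\Gamma$ is large. When the cap is far above all costs, $\Gamma$ is close to one, and effective capacity has the best possible order of error.

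**Proposition 5. Effective capacity is accurate to first order.** *For every $\Gamma>1$ and every index $E$,*

$$\rho(E)\ge\left(1+\frac{(\Gamma-1)^2}{2\Gamma^2}\right)^{1/3},\qquad\text{while}\qquad\rho(G)\le1+(\Gamma^2-1)^2.$$

*Proof.* See Appendix A.6. □

### 4.3 Discussion

**Weighting capacity.** A weighted screen for withholding should count costly plants more heavily than cheap ones. If a cheap unit receives weight $w$ relative to a costly one, the proof of Proposition 4 gives an error of at least $\max\{w\Gamma,(2w)^{-1/2}\}$. Too high a weight overrates low-cost specialists, and too low a weight underrates diversified firms. Balancing the two errors gives $w$ of order $\Gamma^{-2/3}$.

**Divestitures.** Whether a firm should sell or buy capacity depends on the rival it faces. An index settles the direction when two scores differ by more than its error. Closer cases call for the pairwise equilibrium, which Appendix A.2 reduces to a monotone search over one parameter.

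**Scope.** The exponents in Proposition 4 are sharp, but the constants are not optimized, and the bounds are loose at moderate $\Gamma$. The lower bounds apply to any screen whose domain includes duopolies. We do not claim the upper bounds for three or more strategic firms or for elastic demand.

## 5 Conclusion

In a supply function duopoly with inelastic demand and a price cap, the identity of the withholding firm determines the direction in which a transfer can benefit buyers in every demand state. Effective capacity identifies this firm when both firms are specialized. Once firms diversify, the comparison is intransitive, and the best worst-case error of a firm-level index grows as the sixth root of the ratio of margins.

## A Theoretical Appendix

### A.1 Preliminaries and Lemmas

**Notation.** Firm $j$ is the rival of firm $i$, and $S=S_1+S_2$. Let

$$p_0=\max\{c_1(0),c_2(0)\},\qquad m_i(p)=p-c_i(S_i(p)),\qquad\sigma_i=S_i/m_i.$$

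A *switching price* is one at which some $c_i(S_i(p))$ changes. There are finitely many. Call a pair of schedules a *candidate* if:

- **(i)** Both vanish below $p_0$. On some interval $[p_0,p_0+\eta)$, marginal costs are constant and $S_i=\kappa m_i$ for a common $\kappa>0$.
- **(ii)** Both are continuous and strictly increasing on $[p_0,c^f)$. On $(p_0,c^f)$ both markups $m_i$ are positive and, away from switching prices,
$$S_1'=\sigma_2,\qquad S_2'=\sigma_1. \tag{A1}$$

A firm with $c_i(0)=p_0$ has $S_i(p_0)=0$, so only a firm with a strictly lower initial cost jumps at $p_0$. Conditions (i) and (ii) are preserved by an increasing affine change of prices and costs, which we use to normalize.

**Lemma A.1.** *A pair of schedules is an SFE if and only if it is a candidate in which some firm exhausts.*

*Proof.* Any price and output $(p,q)$ that firm $i$ can obtain satisfy $q+S_j(p^-)\le D$. Conversely, given such a pair with $p>0$, the firm can offer $q$ just below $p$ and the rest at $c^f$. This secures at least $pq-C_i(q)$ in the limit. Offering everything at $c^f$ secures at least zero. Hence a schedule is a best response exactly when, for every $D\le K_1+K_2$, its outcome solves

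$$\max\{pq-C_i(q):\ 0\le p\le c^f,\ 0\le q\le K_i,\ q+S_j(p^-)\le D\}. \tag{A2}$$

*Necessity.* If both firms withhold, take $D$ strictly between $S(c^{f-})$ and $K_1+K_2$. Both are rationed while the last constraint in (A2) is slack, so either could profitably sell more. Thus some firm exhausts, and $\underline p=\inf\{p:S(p)>0\}<c^f$.

Suppose $p<c^f$ and $S_i(p)>0$. If $S_j(r^-)=S_j(p)$ for some $r>p$, then $(r,S_i(p))$ improves on firm $i$'s outcome at $D=S(p)$. It follows that both schedules are strictly increasing on $[\underline p,c^f)$.

On this interval $m_i\ge0$, since otherwise firm $i$ would cut output at a slightly higher price. Also, $S_j$ can jump at $p$ only if $m_i(p)=0$, since otherwise firm $i$ would sell more at $D=S(p)$.

Consider an open subinterval that contains no switching price and no cost level. There both markups are positive and both schedules are continuous. Let $c$ be firm $i$'s marginal cost, and take nearby prices $p<r$. In (A2), moving to price $r$ at demand $S(p)$ is unprofitable, and so is moving to price $p$ at demand $S(r)$. These two conditions give

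$$\frac{S_i(p)}{r-c}\le\frac{S_j(r)-S_j(p)}{r-p}\le\frac{S_i(r)}{p-c},$$

which yields (A1). This step follows FHT.

If $m_i(p)=0<S_i(p)$, then $S_j'(r)=S_i(r)/(r-p)$ just above $p$, which is not integrable. So positive supply implies a positive markup, and there are no jumps in $(\underline p,c^f)$.

Some firm has $m_i(\underline p)=0$. Otherwise neither schedule jumps at $\underline p$, and the regular linear system (A1) would keep both at zero. For this firm $S_i(\underline p)=0$, so $\underline p=c_i(0)\ge c_j(0)$ and $\underline p=p_0$. While costs are constant, (A1) gives

$$(S_1m_2-S_2m_1)'=0,\qquad\sigma_i'=(\sigma_j-\sigma_i)/m_i. \tag{A3}$$

Since $S_1m_2-S_2m_1$ vanishes at $p_0$, the ratios $\sigma_1$ and $\sigma_2$ are equal and constant just above $p_0$. This is (i).

*Sufficiency.* Fix $D$, with outputs $q_1^*$ and $q_2^*$. Let $b(x)$ be the highest $p\le c^f$ with $S_2(p^-)\le x$. Firm 1's problem is to maximize the continuous, piecewise smooth function $\phi(q)=q\,b(D-q)-C_1(q)$ over $0\le q\le\min\{D,K_1\}$. There are three ranges.

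- Suppose $S_2(p_0)<D-q<S_2(c^{f-})$, and let $p=b(D-q)$. Then $\phi'(q)=p-c_1(q)-q/\sigma_1(p)$, which has the sign of $S_1(p)-q$. If $q<q_1^*$, then $S_2(p)>q_2^*$, so $S_1(p)\ge q_1^*$ and $\phi'>0$. In the same way, $\phi'<0$ if $q>q_1^*$.
- Suppose $D-q>S_2(c^{f-})$. Then $\phi'=c^f-c_1(q)>0$. Here $q>q_1^*$ is impossible, because it would give $q_2^*>S_2(c^{f-})$ and hence $q_1^*=K_1$.
- Suppose $D-q<S_2(p_0)$. Then $p_0=c_1(0)$ and $\phi'\le0$. Here $q<q_1^*$ is impossible, because it would give $q_2^*<S_2(p_0)$ and hence $q_1^*=0$.

So $q_1^*$ maximizes $\phi$, and $\phi(q_1^*)$ is firm 1's realized profit. The argument for firm 2 is the same. □

The *equilibrium path* is the curve $(p,q_1,q_2)$ traced as $D$ runs from $0$ to $S(c^{f-})$. Along it, write $z=q_1-q_2$, $c_i=c_i(q_i)$, and $\mu_i=\mu_i(K_i-q_i)$. Bars on $z$ and $q_i$ denote terminal values. Let $M=\min\{\sigma_1,\sigma_2\}$.

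**Lemma A.2.** *In an SFE:*

1. *$M$ is nondecreasing in $p$, and $M\le K_i/(c^f-c^h)$ for both $i$.*
2. *$c^f\bar z=\int(c_2\,dq_1-c_1\,dq_2)$. Equivalently, $\int\mu_2\,dq_1=\int\mu_1\,dq_2$.*
3. *$|z|\le\sup M\cdot\sup|c_1-c_2|$ along the path.*

*Proof.* *Part 1.* By (A3), the smaller $\sigma_i$ is nondecreasing between switching prices. At switching prices each $\sigma_i$ can only jump up. The bound follows by letting $p\uparrow c^f$.

*Part 2.* By (A1), $q_i\,dp=(p-c_i)\,dq_j$. This also holds along the initial jump, where both sides vanish. Subtracting the two equations gives $d(pz)=c_2\,dq_1-c_1\,dq_2$, which we integrate.

*Part 3.* The bound holds along the initial jump by (i). Afterwards, whenever $z'=\sigma_2-\sigma_1\ge0$, we have $z=\sigma_1m_1-\sigma_2m_2\le M(c_2-c_1)$. So $z$ cannot rise above the bound. The same applies to $-z$. □

### A.2 Proof of Proposition 1

*Part 1.* The map $q\mapsto q/(p-c_i(q))$ is strictly increasing where its denominator is positive. Hence $\kappa$ determines the start of a candidate, and the piecewise linear system (A1) determines the rest. A larger $\kappa$ gives larger supplies for both firms just above $p_0$. By (A1), both gaps are nondecreasing from then on. Distinct candidates are therefore strictly ordered on $(p_0,c^f)$, including in their limits at $c^f$. No firm exhausts in the lower of two candidates, which proves uniqueness.

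For small $\kappa$, the schedules $S_i=\kappa(p-c_i(0))$ on $[p_0,c^f)$ stay within the first technologies and form a candidate. Take an increasing sequence of candidates that converges to the pointwise supremum of all candidates. Apply monotone convergence to

$$S_j(p)=S_j(p_0)+\int_{p_0}^p\sigma_i.$$

The limits are continuous and strictly increasing. They thus meet cost breakpoints at only finitely many prices, and satisfy (A1) elsewhere. Their markups are nonnegative. The integrability argument in Lemma A.1 makes the markups positive above $p_0$, and (A3) gives (i). So the supremum is a candidate.

Suppose neither firm exhausts in it. Raise $\kappa$ slightly, keeping the same active technologies at $p_0$, as right-continuity permits. After its linear start, the solution passes through finitely many regular linear systems. It crosses each breakpoint with positive speed and positive markups, so it depends continuously on $\kappa$. We obtain a larger candidate, which is a contradiction. Lemma A.1 now gives existence.

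*Part 2.* Let the transfer be smaller than both $A$'s idle capacity and the capacity of its costliest technology. It removes units from the top of $A$'s cost curve and adds them at the top of $B$'s. Below $c^f$, the old and new equilibria are therefore both candidates for the old $A$ and the enlarged $B$, so they are ordered. The old schedules exhaust neither of the new capacities. The new schedules must then be strictly higher on $(p_0,c^f)$.

*Part 3.* Let $A$ be firm 1 and $B$ be firm 2. Let $\delta$ be the size of the transfer, and mark post-transfer objects with a tilde. Adding $\delta$ units of any cost gives $\tilde c_1(q+\delta)\ge c_1(q)$.

Suppose $\tilde S\ge S$ at every price below $c^f$. Then $\tilde p_0\le p_0$, so $h=\tilde S_2+\delta-S_2$ is continuous on $[p_0,c^f)$.

We claim that $h(p_0)>0$. This is clear if $S_2(p_0)=0$. Otherwise $p_0=c_1(0)\le\tilde c_1(\delta)$. Positive supply requires a positive markup, so $\tilde S_1(p_0)<\delta$, and the claim follows from $\tilde S(p_0)\ge S(p_0)$.

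Since $B$ exhausted before the transfer, $h(c^{f-})\le0$. Extend $h$ to $c^f$ by continuity and consider its first zero. There the left limits satisfy $\tilde S_1\ge S_1+\delta$, and hence $\tilde\sigma_1>\sigma_1$. By (A1), $h'>0$ just before this zero, which is impossible. So $\tilde S(p)<S(p)$ for some $p<c^f$, and the price rises for all $D\in(\tilde S(p),S(p)]$. □

### A.3 Proof of Proposition 2

*Part 1.* Let firm 1 own $(L,H)$ and firm 2 own $(L',0)$. While $q_1<L$, both have cost $c^l$ and $q_1=q_2$. Afterwards $\mu_1=1$ and $\mu_2=\Gamma$. Lemma A.2.2 gives

$$\bar q_2=\min\{\bar q_1,L\}+\Gamma(\bar q_1-L)^+.$$

The right side is strictly increasing in $\bar q_1$ and equals $L+\Gamma H$ at $\bar q_1=L+H$. Since some firm exhausts, the claim follows.

*Part 2.* Normalize $c^h=0$ and $c^f=1$, so that $c^l=-\gamma$ with $\gamma=\Gamma-1$. We parametrize FHT's two regimes by the switching price $x\in(0,1)$. Set $S_1=p+\gamma$ and $S_2=p$ on $[0,x]$. On $[x,1)$, set

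$$S_1=\Big(1+\frac{\gamma}{2x}\Big)p+\frac{\gamma x}{2p},\qquad S_2=\Big(1+\frac{\gamma}{2x}\Big)p-\frac{\gamma x}{2p}.$$

This is a candidate for $(L,H)$ against $(0,H^*)$, and both firms exhaust, when

$$L=x+\gamma,\qquad H=1-x+\frac{\gamma(1-x)^2}{2x},\qquad H^*=1+\frac\gamma2\Big(\frac1x-x\Big). \tag{A4}$$

As $x$ varies, $H/L$ takes every positive value, so rescaling quantities covers all $L,H>0$. Direct calculation gives

$$H^*-H-\frac L\Gamma=\frac{\gamma^2(1-x)}{\Gamma},\qquad(H^*)^2-2LH-H^2=x^2. \tag{A5}$$

Together with $x<L/\Gamma$, this proves (1).

If $H'>H^*$, the same schedules form an SFE in which firm 2 withholds. If $H'<H^*$, the SFE is a strictly lower candidate, so firm 1 withholds. For Example 1, take $\gamma=1$ and $x=5/6$ and multiply quantities by $30/11$. This gives $(L,H,H^*)=(5,\ 1/2,\ 71/22)$.

*Part 3* follows from Parts 1 and 2. □

### A.4 Proof of Proposition 3

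**Construction.** Normalize $c^l=0$ and $c^f=1$. Choose a grid $1/2=x_0<\dots<x_n<1$ with $n=3\binom N2$. Let $\Phi_0$ be convex and piecewise linear on $[0,\infty)$, zero on $[0,1/2]$, with strict kinks exactly at the grid points. For $0<s<n$, let $e_s$ be the hat function with peak at $x_s$ and support $[x_{s-1},x_{s+1}]$. Define the antisymmetric bilinear form

$$\omega(f,g)=\int_{1/2}^1\frac{fg'-gf'}{x^2}\,dx.$$

Then $\omega(e_s,e_{s+1})>0$. Assign each pair of firms its own block $[x_{3k},x_{3k+3}]$. If $i\to j$, give $e_{3k+2}$ to $i$ and $e_{3k+1}$ to $j$. Let $\alpha_i$ be the sum of firm $i$'s hats. Different blocks do not interact, so $\omega(\alpha_i,\alpha_j)<0$ whenever $i\to j$.

Fix $\eta>0$ small enough that every $\Phi_i=\Phi_0+\eta\alpha_i$ is convex. Put

$$\psi_i=\int_{1/2}^1\Phi_i'\,(\Phi_i/x)'\,dx,\qquad b_i=-\psi_i-\eta\,\omega(\Phi_0,\alpha_i).$$

Portfolio $A_i$ has cost function $\varepsilon\Phi_i$ and capacity $1+\varepsilon^2b_i$. For small $\varepsilon$, its marginal costs lie in $[0,c^h]$, and all portfolios share their costliest technology.

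**Expansion.** Let $A_1$ face $A_2$, and parametrize the path by $x=D/2$. We have $z=0$ for $x\le1/2$, and $z=O(\varepsilon)$ throughout by Lemma A.2. Some firm exhausts, so the path ends at $\bar x=1+O(\varepsilon)$. By (A1),

$$\frac{dp}{dx}=\frac{2}{\sigma_1+\sigma_2},\qquad\frac{dz}{dx}=\frac{2(\sigma_2-\sigma_1)}{\sigma_1+\sigma_2}.$$

Since $\sigma_1+\sigma_2\ge2x/p$, the ratio $p/x$ is nonincreasing, and $p\ge x/\bar x$. Uniformly on $x\ge1/2$, therefore,

$$\sigma_i=\frac{q_i}{p}\Big(1+\frac{c_i}{p}+O(\varepsilon^2)\Big).$$

The first differential equation and $p(\bar x)=1$ give $p=x+O(\varepsilon)$. The second then gives

$$(xz)'=c_2(q_2)-c_1(q_1)+O(\varepsilon^2).$$

Now $c_i(q_i)=\varepsilon\Phi_i'(x)$ outside a set of length $O(\varepsilon)$, and on that set the discrepancy is $O(\varepsilon)$. Hence

$$z-\varepsilon(\Phi_2-\Phi_1)/x\quad\text{starts at zero and has total variation }O(\varepsilon^2). \tag{A6}$$

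Near $x=1$ we have $\Phi_1=\Phi_2$. Thus $\bar z=O(\varepsilon^2)$ and $C_2(\bar q_2)-C_1(\bar q_1)=O(\varepsilon^3)$.

Lemma A.2.2 can be rewritten as

$$\bar z=C_2(\bar q_2)-C_1(\bar q_1)+\int(c_1+c_2)\,dz.$$

Substituting (A6) gives

$$\bar z=\varepsilon^2\int_{1/2}^1(\Phi_1'+\Phi_2')\Big(\frac{\Phi_2-\Phi_1}{x}\Big)'dx+O(\varepsilon^3)=\varepsilon^2\big[\psi_2-\psi_1+\omega(\Phi_1,\Phi_2)\big]+O(\varepsilon^3).$$

By bilinearity, the bracket equals $b_1-b_2+\eta^2\omega(\alpha_1,\alpha_2)$. The difference in idle capacities is therefore

$$(K_1-\bar q_1)-(K_2-\bar q_2)=-\varepsilon^2\eta^2\,\omega(\alpha_1,\alpha_2)+O(\varepsilon^3).$$

If $1\to2$, this is positive for small $\varepsilon$, so $A_1\succ A_2$. One $\varepsilon$ serves all of the finitely many pairs. □

### A.5 Proof of Proposition 4

Normalize $c^f-c^h=1$. Let $f(y)=(K-y)/\mu(y)$, the integrand of $F$. It is nonincreasing.

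**Lemma A.3.** *For every portfolio, $V$ is well defined and*

$$W\le G\le U^2/K\le V\le U,\qquad U^2\le2KG,\qquad K\le\sqrt\Gamma\,U,\qquad X\le V.$$

*Proof.* Since $1/\mu$ is nonincreasing, $G\ge y/\mu(y)$ for every $y$, so $G\ge W$. Both $K-y$ and $1/\mu(y)$ are nonincreasing, so Chebyshev's integral inequality gives $U^2\ge KG\ge K^2/\Gamma$. The bound $U^2\le2KG$ is immediate.

The ratio $2F(y)/y$ is positive, continuous, and nonincreasing. At $y=K$ it is at most $K$, because $\mu\ge1$. It therefore has a unique fixed point $V\in(0,K]$, and $V\ge2F(K)/K=U^2/K$. Also $V^2=2F(V)\le U^2$. Finally, $U/\sqrt\Gamma\le U^2/K\le V$, which gives $X\le V$. □

**Lemma A.4.** *If firm 1 exhausts in the SFE, then*

$$F_1(y)\le3U_2^2+2W_2\,y\quad\text{for all }y\le K_1,\qquad\text{and}\qquad W_1\le5V_2.$$

*Proof.* Let $y_i(p)=K_i-S_i(p)$. Then $m_i=\mu_i(y_i)-(c^f-p)$, so $f_i(y_i)\le\sigma_i$.

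Fix $\theta\ge2W_2$. Firm 1 offers all its units below $c^f$. Sort them into three groups by their offer price $p$.

*Group I: $p>p_0$ and $M(p)>\theta$.* By Lemma A.2.1, these prices form an interval ending at $c^f$, possibly empty. The group thus consists of the units above some depth $y^*$. At any such price,

$$\theta(c^f-p)\le\int_p^{c^f}\sigma_1\le y_2(p)\le W_2\,\mu_2(y_2(p)).$$

Hence $m_2\ge\mu_2(y_2)/2$, and so $\theta<\sigma_2\le2f_2(y_2)$. Integrate over these prices, using $dS_1=\sigma_2\,dp$ and $dS_2=\sigma_1\,dp$:

$$F_1(y^*)\le\int\sigma_1\sigma_2\,dp\le2\int_{\{f_2>\theta/2\}}f_2(y)\,dy. \tag{A7}$$

*Group II: $p=p_0$ or $\sigma_1(p)\le\theta$.* These units have $f_1\le\theta$. This is immediate for $p>p_0$. If firm 1 jumps at $p_0$, the units in the jump have $f_1\le\kappa$ by (i). In that case $p_0=c_2(0)$ and $S_2'\ge M\ge\kappa$. So $K_2\ge\kappa(c^f-p_0)=\kappa\mu_2(K_2)$, which gives $\kappa\le W_2\le\theta$.

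*Group III: all other units.* At their offer prices, $S_1'=\sigma_2\le\theta$.

For the first inequality, take $\theta=2W_2$ and split the integral $F_1(y)$ among the groups. By (A7), Group I contributes at most $U_2^2$. Group II contributes at most $2W_2y$. Group III contributes at most $\theta\int\sigma_1\,dp\le2W_2K_2\le2U_2^2$, by Lemma A.3.

For the second inequality, take $\theta=2V_2$. Since $f_2(V_2)\le F_2(V_2)/V_2=V_2/2$, the set $\{f_2>V_2\}$ lies in $(0,V_2)$. Thus (A7) gives $F_1(y^*)\le V_2^2$.

Choose a depth $y$ that attains $W_1$, and put $\nu=\mu_1(y)\ge1$, so that $y=\nu W_1$. For $x\le y$ we have $f_1(x)\ge(y-x)/\nu$. We count the units of depth at most $y$ in each group.

- Group I has $x=\min\{y,y^*\}$ of them. Since $V_2^2\ge F_1(x)\ge xy/(2\nu)$, we get $x\le2V_2^2/W_1$.
- Group II has at most $\theta\nu$ of them, since its units have $f_1\le\theta$.
- Group III has at most $\theta\nu$ of them. These units are offered above their cost, hence at prices in $(c^f-\nu,c^f)$, and at rate at most $\theta$.

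Adding up and dividing by $\nu\ge1$ gives $W_1\le4V_2+2V_2^2/W_1$. Hence $W_1\le(2+\sqrt6)V_2<5V_2$. □

**Upper bounds.** Suppose $A_2\succeq A_1$, so that firm 1 exhausts.

*Part 1.* Lemma A.2.2 gives $K_1\le\int\mu_2\,dq_1=\int\mu_1\,dq_2\le\Gamma K_2$.

*Parts 2 and 3.* For $a\in[1/2,1]$, let $I=\int_0^K\mu^{-a}dy$ and $R=\max\{\Gamma^{a/2},\Gamma^{1-a}\}$. From $1\le\mu\le\Gamma$ and the Cauchy–Schwarz inequality,

$$G\le I\le\Gamma^{1-a}G,\qquad K\le\Gamma^aI,\qquad I^2\le KG.$$

Lemmas A.3 and A.4 then give

$$K_1G_1\le U_1^2\le6U_2^2+4W_2K_1\le12\,\Gamma^aI_2^2+4I_2K_1.$$

Divide by $K_1G_1$ and set $t=I_1/(RI_2)$. This gives $1\le12/t^2+4/t$, so $t\le6$. Taking $a=1$ gives $\rho(G)\le6\Gamma^{1/2}$. Taking $a=2/3$ gives $\rho(J)\le6\Gamma^{1/3}$.

*Part 4.* Note that $t^2\le6+4t$ implies $t<6$. Lemma A.4 at $y=V_1$, with $W_2\le U_2$, gives

$$V_1^2\le6U_2^2+4U_2V_1,\qquad\text{so}\qquad V_1\le6U_2.$$

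Next take $y=K_1$, and use $U_2\le\sqrt\Gamma X_2$, $W_2\le X_2$, and $K_1\le\sqrt\Gamma U_1$. This gives

$$U_1^2\le6\Gamma X_2^2+4\sqrt\Gamma X_2U_1,\qquad\text{so}\qquad U_1\le6\sqrt\Gamma X_2.$$

Finally, $X_1\le\max\{5V_2,6X_2\}\le6V_2$. These are the three inequalities in (2). Multiplying them and taking cube roots gives $E^*(A_1)\le6\Gamma^{1/6}E^*(A_2)$.

**Lower bounds.** By Proposition 2, $(0,1)\sim(\Gamma,0)$, so $\rho(K)\ge\Gamma$. For $L,H>0$, the same proposition gives

$$(L,H)\sim(0,H^*)\sim(\Gamma H^*,0)\sim(\lambda L,\lambda H),\qquad\lambda=\frac{H^*}{H+L/\Gamma}.$$

The first link alone gives $\rho(G)\ge\lambda$. The whole chain, with homogeneity, gives

$$\rho(E)^3\ge\lambda\quad\text{for every index }E. \tag{A8}$$

At $(L,H)=(\Gamma,1)$, inequality (1) gives $H^*>\sqrt{2\Gamma}$, so $\lambda>\sqrt{\Gamma/2}$. This proves the lower bounds in Parts 2 and 4.

For an additive index, normalize $E(L,H)=wL+H$. The tie $(0,1)\sim(\Gamma,0)$ gives $\rho(E)\ge w\Gamma$. The tie $(1,w)\sim(0,H^*)$, with $H^*>\sqrt{2w}$, gives $\rho(E)\ge(2w)^{-1/2}$. Multiplying the first bound by the square of the second gives $\rho(E)^3\ge\Gamma/2$. □

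### A.6 Proof of Proposition 5

*Lower bound.* Take $x=1/2$ in (A4). Then $H+L/\Gamma<H^*=1+3\gamma/4<\Gamma$. By (A5), $\lambda\ge1+\gamma^2/(2\Gamma^2)$, and (A8) completes the argument.

*Upper bound.* Normalize $c^f-c^h=1$ and suppose firm 1 exhausts. Along the path, let

$$\Delta=\int_0^{q_1}\frac{dq}{c^f-c_1(q)}-\int_0^{q_2}\frac{dq}{c^f-c_2(q)}.$$

Its terminal value satisfies $\bar\Delta\ge G_1-G_2$. Lemma A.2 gives $|z|\le(\Gamma-1)K_2$. Both integrands lie in $[1/\Gamma,1]$, and $K_2\le\Gamma G_2$, so

$$|\Delta|\le|z|+(1-1/\Gamma)K_2\le(\Gamma^2-1)G_2.$$

Lemma A.2.2 states that $\int\mu_1\mu_2\,d\Delta=0$. The product $\mu_1\mu_2$ is nonincreasing along the path and lies in $[1,\Gamma^2]$. Integration by parts therefore gives

$$|\bar\Delta|\le(\Gamma^2-1)\sup|\Delta|\le(\Gamma^2-1)^2G_2.$$

Hence $G_1\le\big[1+(\Gamma^2-1)^2\big]G_2$. □
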